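\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\def\R{\mathbb{R}}
\def\drm{\mathrm{d}}
\def\Bc{\mathcal{B}}
\def\Ck{\mathfrak{C}}
\def\bmin{\beta_{\min}}

\begin{document}

\title{Contact rate epidemic control:\\ an equilibrium from the intermediate value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Mean Field game of Elie, Hubert and Turinici, in which the susceptible individuals of a SIR epidemic pay to lower their contact rate, within a compact interval and over a finite horizon. These authors showed, using Schauder's theorem, that a Nash equilibrium exists when the effort cost is decreasing, $\mathcal C^2$ and strongly convex. We give a short elementary proof of this theorem under the same assumptions. The only unknown is a real number: the cost that individuals anticipate at time $0$. Each anticipation determines an epidemic through an ordinary differential equation. One integration by parts shows that this epidemic is an equilibrium when the anticipated cost equals the cost actually incurred. As the latter is bounded, the intermediate value theorem concludes. Under the same assumptions, the argument shows that an equilibrium is determined by its cost, and it covers the SEIR model. We do not prove uniqueness.

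\medskip
\noindent\textbf{Mathematics Subject Classification.} 92D30, 91A16, 34B15

\medskip
\noindent\textbf{Keywords.} Epidemic control, SIR model, Mean Field Games, Shooting method
\end{abstract}

\section*{Introduction}

During an epidemic, meeting fewer people lowers the risk of infection but has a social and economic price. Whether the effort is worthwhile depends on the future course of the epidemic, and that course depends on the efforts of everybody else. A first question about any model of voluntary distancing is therefore whether some behavior is optimal against the very epidemic it produces.

Mean Field Games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, provide a framework for this question. With finitely many states, general existence results rest on fixed point theorems in spaces of trajectories \cite{GMS,CF,DGG}. Social distancing in a SIR epidemic was formulated as a differential game by Reluga \cite{R10}. We consider the model of Elie, Hubert and Turinici, whose main theorem \cite[Theorem 2.2]{EHT} states that an equilibrium exists. Their proof characterizes the value function by a Hamilton--Jacobi--Bellman (HJB) equation and derives uniform Lipschitz bounds, which confine all best responses to a compact subset of $L^2(0,T)$. It then checks that the epidemic, the value function and the best response depend continuously on the population strategy, and applies Schauder's theorem.

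Another line of work integrates the equilibrium equations from a guessed boundary value, which is the classical shooting method. McAdams \cite{McA} proposes to compute equilibrium epidemics backward from candidate final states. For a different, quadratic cost and an infinite horizon, Schnyder, Molina, Yamamoto and Turner \cite{SMYT} reduce the problem to an explicit equation for the final size of the epidemic. Scalar reductions also appear in two-state games \cite{BZ,CDFP}. The work closest to ours is that of Olson and Reluga \cite{OR}, on a model without recovery and with a threshold-linear cost. They shoot forward on the initial value of the adjoint variable, which they identify, up to sign, with the individual's cost. By explicit integration, they match this value with the duration of the game and obtain existence and uniqueness in that model. They trace the approach to \cite{R13}.

In this work we use the same shooting parameter to prove the theorem of \cite{EHT} in full. Neither shooting nor the verification argument of optimal control is new. Our contribution is to run the verification computation on \emph{every} shot, including those that miss the terminal condition. It then shows that the miss is a positive multiple of
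\[
\text{anticipated cost}\;-\;\text{incurred cost}.
\]
The incurred cost is bounded, so the miss changes sign and some shot hits. The same computation shows that this shot is an equilibrium. Thus the product rule, the Cauchy--Lipschitz theorem and the intermediate value theorem suffice. The existence proof involves no best response map, no dynamic programming, no compactness or topological fixed point theorem in a function space, and no explicit solution of the dynamics.

Section \ref{sec:model} recalls the model and Section \ref{sec:results} states the results. Section \ref{sec:SEIR} treats the SEIR variant. The proofs, which use no result of \cite{EHT}, are gathered in Section \ref{sec:maths}. Section \ref{sec:conclusion} discusses the limits of the method.

\section{Individual based description of the epidemic}\label{sec:model}

\subsection{The model}

The setting is that of \cite{EHT}. Fix a horizon $T>0$, a recovery rate $\gamma>0$ and two bounds $0<\bmin<\beta_0$. The admissible contact rates form the set
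\[
\Bc:=\big\{\beta:[0,T]\to[\bmin,\beta_0],\ \beta\text{ measurable}\big\}.
\]
When the population uses $\bar\beta\in\Bc$, the proportions of susceptible and infected individuals solve
\begin{equation}\label{eq:SIR}
\dot S_t=-\bar\beta_tS_tI_t,\qquad \dot I_t=\bar\beta_tS_tI_t-\gamma I_t,
\end{equation}
from given $S_0,I_0\ge0$ with $S_0+I_0\le1$. The recovered proportion is $R=1-S-I$. Throughout, solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere. System \eqref{eq:SIR} has a unique solution $(S^{\bar\beta},I^{\bar\beta})$ on $[0,T]$, see Subsection \ref{sec:prelim}.

\subsection{Individual viewpoint: expected cost}

A susceptible individual who uses $\beta\in\Bc$ is infected at a random time $\tau$ with hazard rate $\beta_tI^{\bar\beta}_t$, so that
\begin{equation}\label{eq:q}
q_t=q_t(\beta,\bar\beta):=\mathbb P(\tau>t)=\exp\Big(-\int_0^t\beta_sI_s^{\bar\beta}\,\drm s\Big)\in(0,1].
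\end{equation}
Up to time $T$, the individual pays $c(\beta_t)$ per unit of time while susceptible, and a constant $r_I$ upon infection. The function $c:[\bmin,\beta_0]\to\R^+$ is continuous, and the sign of $r_I$ will play no role. By Fubini's theorem, the expected cost is
\begin{equation}\label{eq:cost}
\Ck(\beta,\bar\beta):=\mathbb E\Big[\int_0^{\tau\wedge T}c(\beta_t)\,\drm t+r_I\mathbf 1_{\tau\le T}\Big]
=\int_0^Tq_t\,c(\beta_t)\,\drm t+r_I(1-q_T).
\end{equation}
In particular, for all $\beta,\bar\beta\in\Bc$,
\begin{equation}\label{eq:M}
|\Ck(\beta,\bar\beta)|\le M:=T\max c+|r_I|.
\end{equation}

\subsection{Societal viewpoint: equilibrium}

\begin{defn}[Mean Field Nash equilibrium]\label{def:Nash}
A contact rate $\beta^\star\in\Bc$, together with the epidemic that it generates through \eqref{eq:SIR}, is a Mean Field Nash equilibrium if $\beta^\star$ minimizes $\Ck(\cdot,\beta^\star)$ over $\Bc$.
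\end{defn}

This combines the two requirements of \cite[Definition 1.1]{EHT}, individual rationality and population consistency.

\section{Mean Field Nash equilibrium and scalar reduction}\label{sec:results}

\subsection{Mean Field Nash equilibrium}

We keep the hypothesis of \cite[Assumption 2.1]{EHT}.

\begin{ass}\label{ass:cost}
The effort cost $c$ is decreasing and of class $\mathcal C^2$ on $[\bmin,\beta_0]$, with $m:=\inf c''>0$.
\end{ass}

For $p\in\R$, set
\begin{equation}\label{eq:H}
H(p):=\min_{y\in[\bmin,\beta_0]}\big\{c(y)+py\big\},
\end{equation}
and let $b(p)$ be the minimizer, which is unique by strict convexity. One may read $p$ as the price of a contact, and $b(p)$ as the contact rate chosen at that price. For an individual who expects to pay $V_t$ from time $t$ on, infection means a net loss $r_I-V_t$, so the price is $(r_I-V_t)I_t$. This quantity is the decision potential of \cite{OR}.

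The following lemma is the usual verification argument for the HJB equation, with no terminal condition imposed.

\begin{lem}\label{lem:verif}
Let \textnormal{Assumption \ref{ass:cost}} hold, let $\bar\beta\in\Bc$, and let $V$ be any solution on $[0,T]$ of
\begin{equation}\label{eq:HJB}
\dot V_t=-H(p_t),\qquad p_t:=(r_I-V_t)\,I_t^{\bar\beta}.
\end{equation}
Then, for every $\beta\in\Bc$,
\[
\Ck(\beta,\bar\beta)\ \ge\ V_0-q_T(\beta,\bar\beta)\,V_T,
\]
with equality if and only if $\beta_t=b(p_t)$ for almost every $t$.
\end{lem}

The main result is \cite[Theorem 2.2]{EHT}.

\begin{thm}\label{thm:main}
Let \textnormal{Assumption \ref{ass:cost}} hold. For every finite horizon and every initial distribution, there is a Mean Field Nash equilibrium, that is, some $\beta^\star\in\Bc$ such that
\[
\Ck(\beta^\star,\beta^\star)\le\Ck(\beta,\beta^\star)\qquad\text{for all }\beta\in\Bc.
\]
\end{thm}

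\subsection{Scalar reduction and approximation}

The equilibrium is found within a one-parameter family. Given an anticipated cost $v\in\R$, consider the initial value problem
\begin{equation}\label{eq:shoot}
\begin{cases}
\dot S=-b(p)\,SI,\\
\dot I=b(p)\,SI-\gamma I,\\
\dot V=-H(p),
\end{cases}
\qquad p:=(r_I-V)\,I,\qquad (S,I,V)\big|_{t=0}=(S_0,I_0,v).
\end{equation}
The proof of Theorem \ref{thm:main} shows that it has a unique solution $(S^v,I^v,V^v)$ on $[0,T]$, which depends continuously on $v$. We write
\begin{equation}\label{eq:F}
\beta^v_t:=b\big((r_I-V^v_t)I^v_t\big),\qquad F(v):=V_T^v.
\end{equation}
The next statement is a by-product, not needed for Theorem \ref{thm:main}. Its first part recovers \cite[Lemma 2.1]{EHT}.

\begin{cor}\label{cor:all}
Let \textnormal{Assumption \ref{ass:cost}} hold, and identify contact rates that agree almost everywhere.
\begin{enumerate}[label=$(\roman*)$]
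\item For every $\bar\beta\in\Bc$, the cost $\Ck(\cdot,\bar\beta)$ has a unique minimizer in $\Bc$.
\item The equilibria are exactly the rates $\beta^v$ with $F(v)=0$. They are Lipschitz in time and satisfy $\Ck(\beta^v,\beta^v)=v$. In particular, two equilibria with the same cost coincide.
\item For every $v\in\R$ and $\beta\in\Bc$, we have $\Ck(\beta^v,\beta^v)\le\Ck(\beta,\beta^v)+|F(v)|$.
\end{enumerate}
\end{cor}

We will see that $F(-M)\le0\le F(M)$. With exact evaluations of $F$, bisection on $[-M,M]$ therefore converges to the cost of an equilibrium, and $(iii)$ bounds the gain from deviating at each step.

\section{The SEIR model}\label{sec:SEIR}

To describe a latent phase, \cite[Section 4]{EHT} adds a class $E$ of exposed individuals, who become infectious at rate $\alpha>0$:
\begin{equation}\label{eq:SEIR}
\dot S=-\bar\beta SI,\qquad \dot E=\bar\beta SI-\alpha E,\qquad \dot I=\alpha E-\gamma I.
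\end{equation}
Here $S_0,E_0,I_0\ge0$ and $S_0+E_0+I_0\le1$. The time $\tau$ is now the time of exposure, and \eqref{eq:q} and \eqref{eq:cost} are unchanged.

\begin{thm}\label{thm:SEIR}
Under \textnormal{Assumption \ref{ass:cost}}, \textnormal{Theorem \ref{thm:main}} also holds with \eqref{eq:SEIR} in place of \eqref{eq:SIR}.
\end{thm}

\section{Mathematical details}\label{sec:maths}

\subsection{Dynamics and feedback rule}\label{sec:prelim}

We use the Cauchy--Lipschitz theorem in its textbook form \cite[Chapter I]{Hale}. Let $f:[0,T]\times\R^d\to\R^d$ be measurable in $t$, and suppose that on each bounded set it is bounded and Lipschitz in $x$, uniformly in $t$. Then $\dot x=f(t,x)$ has a unique maximal solution from each initial point. If this solution is bounded, it is defined on all of $[0,T]$. Solutions defined on $[0,T]$ depend continuously on their initial point.

This applies to \eqref{eq:SIR}. As long as a solution exists, $S_t=S_0\exp(-\int_0^t\bar\beta I)$ and $I_t=I_0\exp(\int_0^t(\bar\beta S-\gamma))$ are nonnegative, and $\dot S+\dot I=-\gamma I\le0$. Hence
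\begin{equation}\label{eq:bound}
0\le S_t\le 1,\qquad 0\le I_t\le1,
\end{equation}
and the solution is defined on $[0,T]$.

The functions $H$ and $b$ are Lipschitz. Indeed, $H$ is a minimum of affine functions with slopes in $[\bmin,\beta_0]$. The first order condition in \eqref{eq:H} gives $b(p)=(c')^{-1}(\pi(-p))$, where $\pi$ is the projection onto the interval $[c'(\bmin),c'(\beta_0)]$, and $(c')^{-1}$ is $1/m$-Lipschitz on that interval.

\subsection{Computation of the cost}

\begin{proof}[Proof of Lemma \ref{lem:verif}]
Let $q=q(\beta,\bar\beta)$, so that $\dot q=-\beta I^{\bar\beta}q$ and $q_0=1$. By the product rule and \eqref{eq:HJB},
\[
\frac{\drm}{\drm t}\big[q_t(V_t-r_I)\big]=q_t\big(p_t\beta_t-H(p_t)\big).
\]
The left side integrates over $[0,T]$ to $r_I(1-q_T)+q_TV_T-V_0$. Substituting for $r_I(1-q_T)$ in \eqref{eq:cost}, we get
\[
\Ck(\beta,\bar\beta)=V_0-q_TV_T+\int_0^Tq_t\big[c(\beta_t)+p_t\beta_t-H(p_t)\big]\,\drm t.
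\]
By \eqref{eq:H}, the bracket is nonnegative and vanishes exactly when $\beta_t=b(p_t)$. Since $q_t>0$, the lemma follows.
\end{proof}

\subsection{Existence of an equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $v\in\R$. The vector field in \eqref{eq:shoot} is locally Lipschitz. Along its maximal solution, $(S,I)$ solves \eqref{eq:SIR} with contact rate $b(p_t)$. So \eqref{eq:bound} holds, and $|\dot V|\le|H(0)|+\beta_0(|r_I|+|V|)$. By Gr\"onwall's inequality the solution is bounded, hence defined on $[0,T]$, and $F(v)=V_T^v$ is continuous in $v$.

By construction, $\beta^v$ belongs to $\Bc$ and generates the epidemic $(S^v,I^v)$, and $V^v$ solves \eqref{eq:HJB} with $\bar\beta=\beta^v$. The equality case of Lemma \ref{lem:verif} gives
\begin{equation}\label{eq:key}
q_T(\beta^v,\beta^v)\,F(v)=v-\Ck(\beta^v,\beta^v).
\end{equation}
Since $q_T>0$ and $|\Ck|\le M$, we obtain $F(-M)\le0\le F(M)$. By the intermediate value theorem, $F(v)=0$ for some $v$. For any such $v$, Lemma \ref{lem:verif} reads
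\[
\Ck(\beta,\beta^v)\ \ge\ v\ =\ \Ck(\beta^v,\beta^v)\qquad\text{for all }\beta\in\Bc,
\]
so $\beta^\star:=\beta^v$ is an equilibrium.
\end{proof}

\subsection{Proofs of the complements}

\begin{proof}[Proof of Corollary \ref{cor:all}]
$(i)$ By \eqref{eq:bound}, the right side of \eqref{eq:HJB} is globally Lipschitz in $V$. Solving backward in time gives a solution on $[0,T]$ with $V_T=0$. By Lemma \ref{lem:verif}, the minimum of $\Ck(\cdot,\bar\beta)$ is $V_0$, and it is attained exactly at $\beta=b(p)$.

$(ii)$ We have just seen that a zero $v$ of $F$ gives an equilibrium $\beta^v$ of cost $v$. It is Lipschitz by \eqref{eq:F}, because $b$ is Lipschitz and $I^v,V^v$ are $\mathcal C^1$. Conversely, let $\bar\beta$ be an equilibrium and take $V$ as in $(i)$. Then $\bar\beta=b(p)$ almost everywhere, so $(S^{\bar\beta},I^{\bar\beta},V)$ solves \eqref{eq:shoot} with $v=V_0$. By uniqueness of this solution, $\bar\beta=\beta^v$ and $F(v)=V_T=0$.

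$(iii)$ By Lemma \ref{lem:verif} and \eqref{eq:key},
\[
\Ck(\beta^v,\beta^v)-\Ck(\beta,\beta^v)\le\big(q_T(\beta,\beta^v)-q_T(\beta^v,\beta^v)\big)F(v)\le|F(v)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SEIR}]
Along a solution of \eqref{eq:SEIR}, we have $S\ge0$ as before. The vector $X_t:=\mathrm e^{(\alpha+\gamma)t}(E_t,I_t)^{\top}$ solves the linear system
\[
\dot X_t=\begin{pmatrix}\gamma&\bar\beta_tS_t\\ \alpha&\alpha\end{pmatrix}X_t.
\]
Its coefficients and initial data are nonnegative, hence so are its Picard iterates and their limit $X$. Since $\dot S+\dot E+\dot I=-\gamma I\le0$, the three proportions stay in $[0,1]$. This replaces \eqref{eq:bound}.

The proof of Lemma \ref{lem:verif} does not use the equation satisfied by $I^{\bar\beta}$. The proof of Theorem \ref{thm:main} therefore applies as it stands, once the first two equations of \eqref{eq:shoot} are replaced by \eqref{eq:SEIR} with $\bar\beta=b(p)$.
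\end{proof}

\section{Conclusion and closing remarks}\label{sec:conclusion}

In the game of \cite{EHT}, a population that anticipates a single number correctly, its total expected cost, is already at equilibrium. Identity \eqref{eq:key} expresses this fact and replaces a fixed point problem in $L^2(0,T)$ by a change of sign on an interval. Assumption \ref{ass:cost} serves only to make the minimizer $b$ unique and Lipschitz. The monotonicity of $c$ is never used.

The method has limits. It needs a finite horizon, both to define $F$ and for the bound \eqref{eq:M}. It also needs $V$ to be scalar: with several types of susceptible individuals, the unknown would be a vector and the intermediate value theorem would no longer apply directly. Finally, we do not settle the question of uniqueness raised in \cite{EHT}. By Corollary \ref{cor:all}, the SIR equilibrium is unique exactly when $F$ has a single zero in $[-M,M]$.

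\end{document}
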